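# CONSTANT DOUBLE INERTIA FOR VARIATIONAL INEQUALITIES IN BANACH SPACES AND A SHARP TRIANGLE INEQUALITY FOR ALBER'S FUNCTIONAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inertial methods in Banach spaces are usually run with an on-line rule that makes the inertial terms negligible. We ask when this rule can be dropped from the double inertial subgradient extragradient method. The operator is pseudomonotone, Lipschitz and weakly sequentially continuous, and acts on a finite $\ell_2$-power of a 2-uniformly convex, uniformly smooth space $E$. An explicit set of "overdamped" constant parameters gives strong convergence for every $E$. Some constant parameters outside this set work, for small step size parameter, if and only if Alber's functional satisfies $\phi(x,z)\le K(\phi(x,y)+\phi(y,z))$ for some $K$. We then prove this inequality in every complex interpolation space $[Y,H]_\sigma$ with $H$ Hilbert and $Y$ arbitrary. The constant is $K=1/\sin^2(\pi\sigma/4)$, which is best possible for this class, and $\phi$ is in fact equivalent to a squared Hilbert distance. The result covers Schatten classes, mixed-norm spaces and, after renorming, all 2-uniformly convex Banach lattices.

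**Keywords.** Inertial terms, subgradient extragradient method, variational inequality problem, Bregman distance, complex interpolation, Banach space.

## 1. Introduction

Variational inequalities arose in contact mechanics and now serve as a common model for equilibrium problems. Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $A:E\to E^*$. The problem is to find $x\in C$ such that
$$\langle y-x,Ax\rangle\ge0\qquad\forall y\in C.\tag{1.1}$$
Its solution set is written $VI(C,A)$.

Censor et al. [7] replaced the second projection in Korpelevich's extragradient method by a projection onto a half-space. Cai et al. [6] and Ma [15] carried this method to 2-uniformly convex spaces. In Hilbert spaces, Alvarez and Attouch [2] showed that the proximal method tolerates any constant inertia below $1/3$, and Yao et al. [22] added two non-vanishing inertial terms to the subgradient extragradient method.

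Ugwunnadi et al. [20] proposed a Banach space version, with $J$ the duality mapping:
$$Jz_n=Jx_n+\delta_n(Jx_n-Jx_{n-1}),\qquad Jw_n=Jx_n+\theta_n(Jx_n-Jx_{n-1}).$$
They impose the on-line rule
$$\max\{\delta_n,\theta_n\}\,\|Jx_n-Jx_{n-1}\|=o(\alpha_n),\tag{1.2}$$
where $\alpha_n\to0$ is the anchoring sequence. Under (1.2) inertia is a vanishing error term, and the analysis says nothing about true momentum.

The obstacle is that Alber's functional $\phi$, which replaces the squared distance, is not symmetric and comes with no triangle inequality. Let $K(E)\in[2,\infty]$ be the least $K$ such that
$$\phi(x,z)\le K\big(\phi(x,y)+\phi(y,z)\big)\qquad\forall x,y,z\in E.\tag{1.3}$$
Related conditions appear as the engulfing property [12] and as the symmetry coefficient [3]. They have been verified by direct computation for power functions such as $\|\cdot\|_2^p$ and $\|\cdot\|_p^p$ [11, 13, 17]. Those computations rely on explicit formulas for the function.

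Our contributions are as follows. In the first three items $E$ is 2-uniformly convex and uniformly smooth. "Admissible" means that the method converges strongly on every problem satisfying Assumption 3.1 in every finite $\ell_2$-power of $E$, once the step size parameter is small enough.

- An explicit set of *overdamped* constant parameters is admissible for every $E$ (Theorem 3.6).
- Some other constant parameters are admissible if and only if $K(E)<\infty$ (Theorems 3.7 and 3.8).
- Without relaxation, inertia $\theta<1/(2K(E)-1)$ is admissible and inertia $\theta>20/(K(E)-1)$ is not.
- Every $\sigma$-Hilbertian space (Section 2) satisfies $K(E)\le1/\sin^2(\pi\sigma/4)$ and $\phi(y,x)\le\cot^2(\pi\sigma/4)\,\phi(x,y)$ in its own norm, and $\phi$ is equivalent to a squared Hilbert distance (Theorem 3.10). Both constants are sharp for every $\sigma$ (Theorem 3.11).

The last item is the principal result. It was motivated by the method, but it concerns only the geometry of the space.

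Several ideas are borrowed. Studying these spaces through operators that interpolate between a Hilbert space and an arbitrary Banach space is due to Pisier [18, 19]. Daher [10] used interpolation to map unit spheres uniformly homeomorphically onto Hilbert spheres. The view of inertia as an affine mean of past iterates is in [8]. Our Lyapunov arguments follow [2, 16].

Section 2 collects preliminaries, Section 3 contains the main results, and Section 4 gives examples.

## 2. Preliminaries

Let $E\neq\{0\}$ be uniformly convex and uniformly smooth. The normalized duality mapping $J:E\to E^*$ is a homogeneous bijection, and $J$ and $J^{-1}$ are uniformly continuous on bounded sets. Alber's functional [1] is
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
We use the following standard facts [1, 21].

- **(P1)** $\phi(x,z)=\phi(x,y)+\phi(y,z)+2\langle x-y,Jy-Jz\rangle$.
- **(P2)** As a function of $Jy$, $\phi(x,y)$ is convex and is uniformly convex on bounded sets, while $\phi(x,y)-\phi(x',y)$ is affine.
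- **(P3)** The generalized projection $u=\Pi_Cw$ is characterized by $u\in C$ and $\langle q-u,Jw-Ju\rangle\le0$ for all $q\in C$.
- **(P4)** $\phi(x,(1-a)u)\le(1-a)\phi(x,u)+2a\langle x-(1-a)u,Jx\rangle$ for $a\in[0,1]$.
- **(P5)** If $E$ is 2-uniformly convex, then $\phi(x,y)\ge\alpha\|x-y\|^2$ for some $\alpha>0$.

We write $E^N$ for the $\ell_2$-sum of $N$ copies of $E$. Since $\phi$ adds over coordinates, $E^N$ has the same constants $\alpha$ and $K$ as $E$.

The operator $A$ is *pseudomonotone* if $\langle y-x,Ax\rangle\ge0$ implies $\langle y-x,Ay\rangle\ge0$. If $A$ is also continuous, Minty's lemma says that $q\in C$ solves (1.1) exactly when $\langle x-q,Ax\rangle\ge0$ for all $x\in C$. In particular $VI(C,A)$ is closed and convex.

Let $(Y,H)$ be a compatible couple of complex Banach spaces, with $H$ Hilbert, and let $0<\sigma<1$. The norm of $x$ in $[Y,H]_\sigma$ is the infimum of
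$$\max\Big\{\sup_{\operatorname{Re}z=0}\|F(z)\|_Y,\ \sup_{\operatorname{Re}z=1}\|F(z)\|_H\Big\}$$
over Calderón's class of bounded holomorphic functions on the strip $0\le\operatorname{Re}z\le1$ with $F(\sigma)=x$. Interpolation commutes isometrically with finite $\ell_2$-sums [4, Chapter 5].

Slightly extending the terminology of [18], we call a real space **$\sigma$-Hilbertian** if it is isometric to a closed real subspace of a real quotient of some $[Y,H]_\sigma$. Such spaces are uniformly convex and uniformly smooth, with moduli controlled by $\sigma$ alone [9, 18].

**Lemma 2.1.** *Let $K>1$ and $t=1/(K-1)$. Then (1.3) is equivalent to*
$$\phi(y-td,y)\le\phi(y+d,y)\qquad\forall y,d\in E.\tag{2.1}$$
*If it holds, then for each $\varepsilon>0$ there is $c_\varepsilon$, depending only on $K$ and $\varepsilon$, such that*
$$\phi(x,z)\le c_\varepsilon\phi(x,y)+(1+\varepsilon)\phi(y,z).\tag{2.2}$$

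*Proof.* By (P1), inequality (1.3) with $x=y+d$ reads
$$2t\langle d,Jy-Jz\rangle-\phi(y,z)\le\phi(y+d,y).\tag{2.3}$$
The left side equals $\phi(y-td,y)-\phi(y-td,z)$, which is largest at $z=y-td$. This proves the equivalence.

The function $g(\tau)=\langle d,J(y+\tau d)-Jy\rangle$ is continuous and nondecreasing, and
$$\phi(y+\tau'd,\,y+\tau d)=2\int_\tau^{\tau'}(g(s)-g(\tau))\,ds.\tag{2.4}$$
For $\tau>0$, apply (2.1) at the point $y+\tau d$ with increment $-\tau d$. This gives
$$t\tau\,[g((1+t/2)\tau)-g(\tau)]\le2\tau g(\tau).$$
Iterating and integrating, we get $\phi(y+Md,y)\le c(K,M)\phi(y+d,y)$ for each $M\ge1$. Now use (2.3) with $d=M(x-y)$ and $M\ge(K-1)/\varepsilon$, and apply (P1). ∎

## 3. Main Results

**Assumption 3.1.**

- (A1) $E$ is 2-uniformly convex and uniformly smooth, and $C\subset E$ is nonempty, closed and convex.
- (A2) $A:E\to E^*$ is pseudomonotone, $L$-Lipschitz and weakly sequentially continuous, and $VI(C,A)\ne\emptyset$.
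- (A3) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Also $\lambda_1>0$ and $0<\mu<\alpha$.

The following is the method of [20] with constant parameters, without (1.2), and with the step size of [15].

**Algorithm 3.2.** Fix $\delta,\theta\in[0,1)$, $\beta\in(0,1]$ and $x_0,x_1\in E$. For $n\ge1$:

*Step 1.* Put $Jz_n=Jx_n+\delta(Jx_n-Jx_{n-1})$ and $Jw_n=Jx_n+\theta(Jx_n-Jx_{n-1})$.

*Step 2.* Compute
$$y_n=\Pi_CJ^{-1}(Jw_n-\lambda_nAw_n),\qquad u_n=\Pi_{T_n}J^{-1}(Jw_n-\lambda_nAy_n),$$
where $T_n=\{x:\langle x-y_n,Jw_n-\lambda_nAw_n-Jy_n\rangle\le0\}$.

*Step 3.* Put $v_n=(1-\alpha_n)u_n$ and $Jx_{n+1}=(1-\beta)Jz_n+\beta Jv_n$. Set
$$\lambda_{n+1}=\min\Big\{\lambda_n,\frac{\mu(\|w_n-y_n\|^2+\|u_n-y_n\|^2)}{2\langle u_n-y_n,Aw_n-Ay_n\rangle}\Big\}$$
if the denominator is positive, and $\lambda_{n+1}=\lambda_n$ otherwise.

Put $m=(1-\beta)\delta+\beta\theta<1$, and let $r_\pm$ be the roots of
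$$\chi(r)=r^2-(1-\beta)(1+\delta)r+(1-\beta)\delta .$$
They lie in the open unit disc, and $(1-r_+)(1-r_-)=\beta$. When they are real we order them so that $0\le r_-\le r_+<1$.

**Definition 3.3.** The triple $(\delta,\theta,\beta)$ is **overdamped** if $r_\pm$ are real and $r_+\ge\theta/(1+\theta)$.

It is **admissible for $E$** if there is $\mu_0>0$ with the following property. In every $E^N$, for all data satisfying Assumption 3.1 with $\mu<\mu_0$ and all starting points, $x_n$ converges strongly to the minimum-norm solution $x^\dagger=\Pi_{VI(C,A)}0$.

For $\delta=0$, overdamped means $\beta\le1/(1+\theta)$. For $\beta=1$ it means $\theta=0$.

We write
$$h(x)=\phi(x^\dagger,x),\qquad \Delta_n=\phi(u_n,y_n)+\phi(y_n,w_n),\qquad \mu_n=\frac{\mu\lambda_n}{\alpha\lambda_{n+1}}.$$
The sequence $\lambda_n$ is nonincreasing and at least $\min\{\lambda_1,\mu/L\}$, so $\mu_n\to\mu/\alpha<1$. The next lemma is standard (compare [15, 20]).

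**Lemma 3.4.** *Under Assumption 3.1,*
$$h(u_n)\le h(w_n)-(1-\mu_n)\Delta_n,\qquad \phi(u_n,y_n)\le\mu_n\Delta_n.\tag{3.1}$$
*If $\Delta_n\to0$ and $u_n\rightharpoonup q$ along a subsequence, then $q\in VI(C,A)$.*

*Proof.* We drop the index $n$. Since $u\in T$, the step size rule and (P5) give
$$2\langle u-y,Jw-\lambda Ay-Jy\rangle\le2\lambda\langle u-y,Aw-Ay\rangle\le\mu_n\Delta.\tag{3.2}$$
Since $x^\dagger\in C\subset T$ and $\langle y-x^\dagger,Ay\rangle\ge0$, (P3) and (P1) give
$$h(u)\le h(w)-\phi(u,w)+2\lambda\langle y-u,Ay\rangle=h(w)-\Delta+2\langle u-y,Jw-\lambda Ay-Jy\rangle.$$
With (3.2), this proves the first inequality. By (P3) with $y\in T$, the left side of (3.2) is at least $2\langle u-y,Ju-Jy\rangle\ge\phi(u,y)$. This proves the second.

Along the subsequence, $y_n\rightharpoonup q\in C$ and $Jw_n-Jy_n\to0$. By (P3), $\liminf\langle x-y_n,Ay_n\rangle\ge0$ for each $x\in C$. If $Aq=0$ we are done. Otherwise choose $e$ with $\langle e,Aq\rangle>0$. For each $s>0$ we eventually have $\langle x+se-y_n,Ay_n\rangle\ge0$. Pseudomonotonicity gives $\langle x+se-q,A(x+se)\rangle\ge0$. Let $s\to0$ and apply Minty's lemma. ∎

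**Lemma 3.5.** *Under Assumption 3.1, suppose that the iterates are bounded. Suppose that $\Psi_n,G_n\ge0$ and constants $b,c>0$ satisfy, for large $n$,*
$$\Psi_{n+1}\le\Psi_n-G_n-c\Delta_n+b\,[h(v_n)-h(u_n)]+o(\alpha_n).\tag{3.3}$$
*Suppose also that $\Psi_n\to0$ along every subsequence on which $G_n\to0$ and $u_n,w_n\to x^\dagger$. Then $\Psi_n\to0$.*

*Proof.* Fix $\varepsilon>0$. We claim that there is $\eta>0$ such that, for large $n$, $\Psi_n\ge\varepsilon$ implies $\Psi_{n+1}\le\Psi_n-\eta\alpha_n$. If not, (3.3) and (P4) give a subsequence on which $\Psi_n\ge\varepsilon$ and
$$G_n+c\Delta_n+b\alpha_nh(u_n)\le2b\alpha_n\langle x^\dagger-v_n,Jx^\dagger\rangle+o(\alpha_n).$$
On it $G_n\to0$ and $\Delta_n\to0$. By Lemma 3.4 and (P3), $\limsup\langle x^\dagger-v_n,Jx^\dagger\rangle\le0$. Hence $h(u_n)\to0$, so $u_n,w_n\to x^\dagger$ and $\Psi_n\to0$. This contradiction proves the claim.

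Since $\sum\alpha_n=\infty$, we have $\Psi_n<\varepsilon$ infinitely often. Since also $\Psi_{n+1}\le\Psi_n+O(\alpha_n)$, the claim gives $\limsup\Psi_n\le\varepsilon$. ∎

We first treat the parameters for which no further geometry is needed.

**Theorem 3.6.** *Every overdamped triple is admissible, with $\mu_0=\alpha$, for every $E$ satisfying (A1).*

*Proof.* Define $\bar x_n$ by $(1-r_+)J\bar x_n=Jx_n-r_+Jx_{n-1}$. Since the triple is overdamped, there is $\gamma\in[0,1]$ with $\gamma r_+=\theta(1-r_+)$. The linear steps of the algorithm become convex combinations:
$$\begin{aligned}Jw_n&=(1-\gamma)Jx_n+\gamma J\bar x_n,\\ J\bar x_{n+1}&=r_-J\bar x_n+(1-r_-)Jv_n,\\ Jx_{n+1}&=r_+Jx_n+(1-r_+)J\bar x_{n+1}.\end{aligned}\tag{3.4}$$
By (P2) and (3.1), $\max\{h(x_n),h(\bar x_n),h(0)\}$ is eventually nonincreasing. So the iterates are bounded. Put
$$\Psi_n=\frac{1-\gamma}{1-r_+}h(x_n)+\Big(\gamma+\frac{r_-}{1-r_-}\Big)h(\bar x_n),$$
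and introduce the nonnegative convexity gaps
$$G_n'=(1-\gamma)h(x_n)+\gamma h(\bar x_n)-h(w_n),\qquad G_n''=r_-h(\bar x_n)+(1-r_-)h(v_n)-h(\bar x_{n+1}).$$
Convexity in the third line of (3.4) gives
$$\Psi_{n+1}-\Psi_n\le h(v_n)-h(w_n)-G_n'-G_n''/(1-r_-).$$
With (3.1), this yields (3.3) for $G_n=G_n'+G_n''$.

Suppose that $G_n\to0$ and $u_n,w_n\to x^\dagger$ along a subsequence. From $G'_n\to0$ we get $(1-\gamma)h(x_n)+\gamma h(\bar x_n)\to0$. If $r_->0$, then $G_n''\to0$ and uniform convexity give $J\bar x_n-Jv_n\to0$, so $h(\bar x_n)\to0$. Thus $\Psi_n\to0$ on the subsequence.

By Lemma 3.5, $\Psi_n\to0$. If $\gamma<1$, then $x_n\to x^\dagger$. If $\gamma=1$, then $\bar x_n\to x^\dagger$, and the third line of (3.4) gives $x_n\to x^\dagger$. ∎

Beyond the overdamped set, (1.3) becomes relevant.

**Theorem 3.7.** *Let $E$ satisfy (A1) and (1.3) with a finite $K$. Put $k_a=1-(K-1)a$. Put $\omega=1$ if $\beta=1$, and $\omega=1/K$ otherwise. If*
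$$k_\theta>0\qquad\text{and}\qquad Km<(1-\beta)k_\delta+\beta\omega k_\theta,\tag{3.5}$$
*then $(\delta,\theta,\beta)$ is admissible for $E$. For $\beta=1$, condition (3.5) reads $\theta<1/(2K-1)$.*

*Proof.* Write $h_n=h(x_n)$ and $D_n=\phi(x_n,x_{n-1})$. Note that (3.5) gives $Km<1$. Choose $\varepsilon\in(0,1)$ so small that
$$k':=\frac{k_\theta-\varepsilon K-\varepsilon}{1+\varepsilon}>0,\qquad B:=(1-\beta)k_\delta+\beta\omega k'\ge(m+\varepsilon)K+\varepsilon .$$

If $Je=Jx_n+a(Jx_n-Jx_{n-1})$ with $a\ge0$, then (P2) and (1.3) give, for every $x$,
$$\begin{aligned}h(e)-\phi(x,e)&=h_n+a(h_n-h_{n-1})-(1+a)\phi(x,x_n)+a\phi(x,x_{n-1})\\&\le h_n+a(h_n-h_{n-1})-k_a\phi(x,x_n)+aKD_n.\end{aligned}\tag{3.6}$$

By (2.2) and (3.1), $\phi(u_n,w_n)\le(1+\varepsilon/4+c_{\varepsilon/4}\mu_n)\Delta_n$. Hence there is $\mu_0>0$, depending only on $K,\alpha,\varepsilon$, such that for $\mu<\mu_0$ and large $n$,
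$$h(u_n)\le h(w_n)-(1-\varepsilon)\phi(u_n,w_n)-\tfrac\varepsilon2\Delta_n .$$
By (P1) and (1.3),
$$\phi(x_n,w_n)+\phi(w_n,x_n)=2\theta\langle w_n-x_n,Jx_n-Jx_{n-1}\rangle\le\theta(K-1)\big(\phi(w_n,x_n)+D_n\big).$$
Since $\theta(K-1)<1$, we get $\phi(x_n,w_n)\le D_n$. Therefore $\phi(u_n,w_n)\le K(\phi(u_n,x_n)+D_n)$. Using (3.6) with $e=w_n$ and $x=u_n$, we obtain
$$h(u_n)\le h_n+\theta(h_n-h_{n-1})+(\theta+\varepsilon)KD_n-(k_\theta-\varepsilon K)\phi(u_n,x_n)-\tfrac\varepsilon2\Delta_n.\tag{3.7}$$

By (P2),
$$h_{n+1}=(1-\beta)[h(z_n)-\phi(x_{n+1},z_n)]+\beta[h(v_n)-\phi(x_{n+1},v_n)].\tag{3.8}$$
We have $\phi(v_n,u_n)=\alpha_n^2\|u_n\|^2$, and $x_{n+1}=v_n$ when $\beta=1$. So (1.3) and (2.2) give
$$\omega D_{n+1}\le\phi(x_{n+1},v_n)+(1+\varepsilon)\phi(u_n,x_n)+c_\varepsilon\alpha_n^2\|u_n\|^2.\tag{3.9}$$

Put $\Psi_n=h_n-mh_{n-1}+BD_n$ and $G_n=\varepsilon D_n+\beta\varepsilon\phi(u_n,x_n)$. Insert (3.7), and (3.6) with $e=z_n$ and $x=x_{n+1}$, into (3.8). Then add $\beta k'$ times (3.9). Since $k'<1$, the result is
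$$\Psi_{n+1}\le\Psi_n-G_n-\tfrac{\beta\varepsilon}2\Delta_n+\beta[h(v_n)-h(u_n)]+c_\varepsilon\alpha_n^2\|u_n\|^2.\tag{3.10}$$
By (1.3), $h_{n-1}\le K(h_n+D_n)$ and $h_n\le K(h(u_n)+\phi(u_n,x_n))$. So for some constant $c'$,
$$(1-Km)h_n\le\Psi_n\le c'\,(h(u_n)+G_n).\tag{3.11}$$

Finally, $h(v_n)-h(u_n)\le\alpha_n(\|x^\dagger\|^2-h(u_n))$ by convexity, and $\|u_n\|^2\le2\|x^\dagger\|^2+2h(u_n)$. Thus for large $n$,
$$\Psi_{n+1}\le\Psi_n-\alpha_n\Big(\frac{\beta}{2c'}\Psi_n-2\|x^\dagger\|^2\Big).$$
Hence $\Psi_n$ and the iterates are bounded. By (3.10), (3.11) and Lemma 3.5, $\Psi_n\to0$, so $x_n\to x^\dagger$. ∎

The converse needs only the zero operator.

**Theorem 3.8.** *Let $E$ satisfy (A1). Suppose that either*

*(a) $K(E)=\infty$ and $(\delta,\theta,\beta)$ is not overdamped, or*

*(b) $\beta=1$ and $\theta>20/(K(E)-1)$.*

*Then there are a finitely generated cone $C$ in a finite power of $E$, points $x_0,x_1$, and $\bar\alpha>0$ such that Algorithm 3.2 with $A=0$ is unbounded whenever $\sup_n\alpha_n\le\bar\alpha$. In particular the triple is not admissible.*

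*Proof.* **Step 1: the linear part.** Let $Q(\zeta)=(1-r_+\zeta)(1-r_-\zeta)$. Define geometrically decaying sequences by
$$P(\zeta)=\sum_{k\ge1}p_k\zeta^k=\frac{\beta\zeta(1+\theta-\theta\zeta)}{Q(\zeta)},\qquad\sum_{k\ge0}q_k\zeta^k=\frac{1-P(\zeta)}{1-\zeta}=\frac{1-m\zeta}{Q(\zeta)} .$$
Then $\sum p_k=1$ and $q_0=1$. For a sequence $b$ put
$$(\mathcal Lb)_i=b_i-\sum_kp_kb_{i-k}=\sum_kq_k(b_{i-k}-b_{i-k-1}).$$

We claim that some $q_k$ is negative. If the roots are not real, $q_k$ is a nonzero damped oscillation, and the claim is clear. If they are real, then
$$(1-r_+)(r_+-m)=\beta\big((1+\theta)r_+-\theta\big)<0,$$
so $m>r_+$. The series $\sum q_k\zeta^k$ then converges to $0$ at $\zeta=1/m$, which proves the claim.

For $k\ge1$ the pairs $(q_k,q_{k-1})$ obey a fixed linear recursion and tend to $0$. So no nonzero pair occurs twice. Put $q_{-1}=0$. Avoiding countably many values, we can choose a small $\kappa\in[0,1)$ such that $\tilde q_k=(1-\kappa)q_k+\kappa q_{k-1}$ has a negative minimum attained at a single index $k_0\ge1$.

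Let $N=M+k_0+1$. Let $b$ be the $N$-periodic sequence with $b_0=0$ whose increments $b_i-b_{i-1}$ are

- $1-\kappa$ at $i=-k_0$,
- $\kappa$ at $i=1-k_0$,
- $-1/M$ at $i=1,\dots,M$,
- $0$ at the other indices of the period.

Then $-1\le b_i\le0$. As $M\to\infty$, $(\mathcal Lb)_i=\tilde q_{i+k_0}+o(1)$ uniformly for $-k_0\le i\le M$. Fix $M$ so large that
$$(\mathcal Lb)_0<\min\{0,(\mathcal Lb)_i\}\qquad\text{for all } i\not\equiv0 \pmod N.\tag{3.12}$$

**Step 2: the geometry.** Let $\varepsilon>0$ be such that (2.1) fails for $t=\varepsilon/2$. Then there are $y,d$ with $\phi(y-\varepsilon d,y)>\phi(y+2d,y)$. With $g$ as in Lemma 2.1 and $G=|g(-\varepsilon)|$, formula (2.4) gives $0\le g(1)<\varepsilon G$.

Choose an $N$-periodic sequence $\tau_i$ with $\tau_0=1$, and with $\tau_i\in[-\varepsilon,0]$ and $g(\tau_i)=Gb_i$ for $i\not\equiv0$. The sequence $b_i'=g(\tau_i)/G$ differs from $b$ only at $i\equiv0$, and there by at most $\varepsilon$. Put
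$$\xi_i=y+\tau_id,\qquad\Phi(l)=\sum_{i\bmod N}\langle\xi_i-\xi_{i+l},J\xi_i\rangle,\qquad W(l)=\sum_kp_k\Phi(k+l)-\Phi(l).$$
The image under $\mathcal L$ of a periodic sequence sums to zero over a period. Therefore
$$W(l)=\sum_i\langle\xi_{i+l},(\mathcal LJ\xi)_i\rangle=G\sum_i\tau_{i+l}(\mathcal Lb')_i=G\big[(\mathcal Lb)_{-l}+O(\varepsilon)\big].$$
In case (a), $\varepsilon$ can be arbitrarily small. So (3.12) gives
$$W(0)<\min\{0,W(l)\}\qquad\text{for all } l\not\equiv0.\tag{3.13}$$

In case (b) we can take $\varepsilon<\theta/10$, $\kappa=0$ and $k_0=1$. Then $(\mathcal Lb)_0=-\theta$, the other values of $\mathcal Lb$ are at least $-1/M$, and $|\mathcal Lb'-\mathcal Lb|\le2\varepsilon$. The positive and negative parts of $\mathcal Lb'$ each sum to at most $2(1+\varepsilon)$. So the term $O(\varepsilon)$ has modulus at most $5\varepsilon$, and (3.13) again holds for large $M$.

**Step 3: the orbit.** Let $e_n\in E^{N+1}$ be the unit vector
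$$e_n=\sqrt\eta\,(\xi_n,\dots,\xi_{n+N-1},\Lambda d).$$
The normalizing constant $\eta$ does not depend on $n$, and it tends to $0$ as $\Lambda\to\infty$. We have
$$\Gamma(l):=\langle e_{n+l},Je_n\rangle=1-\eta\Phi(l).$$
Let $C$ be the convex cone generated by the $e_n$, and let $\bar\alpha=\eta^2$. Since $A=0$, we have $u_n=y_n=\Pi_Cw_n$.

Put $v_n=e_n$ for $n\le0$. Define $x_0,x_1$ by $Jx_n=\sum_k\pi_kJv_{n-k}$, where $\sum\pi_k\zeta^k=\beta\zeta/Q(\zeta)$. The algorithm preserves this formula, so $Jw_n=\sum_kp_kJv_{n-k}$ for all $n\ge1$.

Let $\sum q_k'\zeta^k=Q(\zeta)/(1-m\zeta)$ and $c_0=1+|W(0)|\sum|q'_k|$. We prove by induction that, for small $\eta$,
$$v_j=t_je_j,\qquad t_j>0,\qquad|t_j/t_{j-1}-1|\le c_0\eta .$$
This holds for $j\le0$ with $t_j=1$. Assume it for $j<n$. By geometric decay,
$$\sum_{k\ge1}(|p_k|+|q'_{k-1}|)\,|t_{n-k}/t_{n-1}-1|=O(\eta).$$
Here and below the implied constants do not depend on $n$.

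The number $s=\langle e_n,Jw_n\rangle=\sum p_kt_{n-k}\Gamma(k)$ is positive, and
$$\begin{aligned}\langle e_{n+l},Jw_n-sJe_n\rangle&=\sum_kp_kt_{n-k}\big[\Gamma(k+l)-\Gamma(k)\Gamma(l)\big]\\&=-\eta t_{n-1}\big[W(l)-W(0)+O(\eta)\big].\end{aligned}$$
This vanishes for $l\equiv0$ by the definition of $s$, and it is negative otherwise by (3.13). So (P3) gives $u_n=se_n$, and $t_n=(1-\alpha_n)s$. Consequently
$$(\mathcal Lt)_n=\eta t_{n-1}\big[|W(0)|+O(\eta)\big].$$
The same holds at the indices $1,\dots,n-1$, while $(\mathcal Lt)_j=0$ for $j\le0$. Inverting the convolution with $(q_k)$ gives
$$\frac{t_n}{t_{n-1}}-1=\eta\Big[|W(0)|\sum_{k<n}q'_k+O(\eta)\Big].$$
This closes the induction. Since $\sum q_k'=\beta/(1-m)>0$, the norms $\|v_n\|=t_n$ grow geometrically when $\eta$ is small. Hence $\{x_n\}$ is unbounded. ∎

It remains to find out which spaces satisfy (1.3). The next lemma transfers inequalities from Hilbert space to $\phi$. For vectors $h_i$ in a complex Hilbert space, with inner product linear in the first variable, put
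$$Q_{ij}=|h_i|^2+|h_j|^2-2(h_i|h_j).$$
Then $\operatorname{Re}Q_{ij}=|h_i-h_j|^2$ and $Q_{ji}=\overline{Q_{ij}}$.

**Lemma 3.9.** *Let $a_{ij}(z)$, $1\le i,j\le n$, be bounded and continuous on $0\le\operatorname{Re}z\le1$ and holomorphic inside. Suppose that*

*(i) $a_{ij}(z)\in[0,\infty)$ when $\operatorname{Re}z=0$;*

*(ii) $\operatorname{Re}\sum a_{ij}(z)Q_{ij}\ge0$ for all $h_1,\dots,h_n$ when $\operatorname{Re}z=1$;*

*(iii) the numbers $a_{ij}(\sigma)$ are real.*

*Then $\sum a_{ij}(\sigma)\phi(x_i,x_j)\ge0$ for all $x_1,\dots,x_n$ in any $\sigma$-Hilbertian space $E$.*

*Proof.* Define a scalar matrix $c(z)$, acting on $n$-tuples of vectors, by
$$(cx)_j=\sum_i(a_{ij}+a_{ji})x_j-2\sum_ia_{ij}x_i .$$
In any Banach space $Z$, choose $x_j^*$ with $\langle x_j,x_j^*\rangle=\|x_j\|^2=\|x_j^*\|^2$. Then
$$\sum_j\langle(cx)_j,x_j^*\rangle=\sum_{i,j}a_{ij}\big(\|x_i\|^2+\|x_j\|^2-2\langle x_i,x_j^*\rangle\big).\tag{3.14}$$
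If the real part of (3.14) is always nonnegative, then $\|(I+sc)x\|\ge\|x\|$ in $\ell_2^n(Z)$ for $s\ge0$. In that case $e^{-sc}=\lim_k(I+sc/k)^{-k}$ is a contraction of $\ell_2^n(Z)$.

Each bracket in (3.14) has nonnegative real part. So by (i), $e^{-sc(z)}$ contracts $\ell_2^n(Y)$ when $\operatorname{Re}z=0$. By (ii), it contracts $\ell_2^n(H)$ when $\operatorname{Re}z=1$. Multiplying the functions $F$ in the definition of the interpolation norm by $e^{-sc(z)}$, we see that $e^{-sc(\sigma)}$ contracts $\ell_2^n([Y,H]_\sigma)$.

This matrix is real, so the property passes to real quotients and subspaces, and hence to $E^n$. Differentiate $\|e^{-sc(\sigma)}x\|^2$ at $s=0$ and use (3.14) in $E$. ∎

We now state and prove the principal theorem.

**Theorem 3.10.** *Let $E$ be $\sigma$-Hilbertian and put $\rho=\tan^2(\pi\sigma/4)$. Then for all $x,y,z\in E$,*
$$\phi(x,z)\le\frac{\phi(x,y)+\phi(y,z)}{\sin^2(\pi\sigma/4)},\qquad\qquad\rho\,\phi(y,x)\le\phi(x,y).\tag{3.15}$$
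*Moreover, there is a map $U$ from $E$ into a Hilbert space such that*
$$\rho^2|Ux-Uy|^2\le\phi(x,y)\le|Ux-Uy|^2\qquad\forall x,y\in E.\tag{3.16}$$

*Proof.* Let $f(z)=\tan^2(\pi z/4)$. Then $|f|\le1$ on the strip, $f\in(-1,0]$ on the line $\operatorname{Re}z=0$, and $f(\sigma)=\rho$. We apply Lemma 3.9 three times. Weights not mentioned are zero, and conditions (i) and (iii) are evident each time.

*Triangle inequality.* Take $a_{12}=a_{23}=1+f$ and $a_{13}=-f$. Put $d=h_1-h_2$ and $d'=h_2-h_3$. Then $Q_{13}-Q_{12}-Q_{23}=2(d|d')$, so
$$\operatorname{Re}\sum a_{ij}Q_{ij}=|d|^2+|d'|^2-2\operatorname{Re}\big[f\,(d|d')\big]\ge0 .$$
Hence $\rho\,\phi(x,z)\le(1+\rho)(\phi(x,y)+\phi(y,z))$. This is the first inequality, since $\rho/(1+\rho)=\sin^2(\pi\sigma/4)$.

*Symmetry.* For $0<\kappa<1$ take $a_{12}=1/(1+\kappa f)$ and $a_{21}=-\kappa f/(1+\kappa f)$. Since $a_{12}-a_{21}=1$ is real,
$$\operatorname{Re}\sum a_{ij}Q_{ij}=\operatorname{Re}\Big(\frac{1-\kappa f}{1+\kappa f}\Big)|h_1-h_2|^2\ge0 .$$
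Hence $\kappa\rho\,\phi(y,x)\le\phi(x,y)$. Let $\kappa\to1$.

*Embedding.* Put $S(x,y)=\phi(x,y)+\phi(y,x)$. Fix $x_1,\dots,x_n$ and write $S_{ij}=S(x_i,x_j)$. We claim that the closed convex cone of arrays $(|h_i-h_j|^2)_{i<j}$ meets the box $\prod_{i<j}[\rho S_{ij},S_{ij}]$.

If it does not, separate the two sets by a linear functional and split its coefficients into positive and negative parts $b^\pm_{ij}$. This gives
$$\sum_{i<j}(b^+_{ij}-b^-_{ij})|h_i-h_j|^2\ge0\ \text{ for all }(h_i),\qquad\sum_{i<j}(b^+_{ij}-\rho b^-_{ij})S_{ij}<0 .$$
The symmetric weights $a_{ij}=a_{ji}=b_{ij}^+-fb_{ij}^-$ satisfy (ii), by the first inequality and $\operatorname{Re}f\le1$. Lemma 3.9 then contradicts the second inequality. This proves the claim.

By Tychonoff's theorem, there is a kernel on $E\times E$ between $\rho S$ and $S$ whose finite restrictions are all squared Euclidean distances. Such a kernel has the form $|U_0x-U_0y|^2$ for a map $U_0$ into a Hilbert space. The symmetry inequality gives $\rho S\le(1+\rho)\phi\le S$. So $U=U_0/\sqrt{\rho(1+\rho)}$ satisfies (3.16). ∎

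**Theorem 3.11.** *For every $\sigma\in(0,1)$, both constants in (3.15) are best possible, even among finite-dimensional 2-uniformly convex $\sigma$-Hilbertian spaces.*

*Proof.* On the strip $0\le\operatorname{Re}z\le2$ put $z^*=2-\bar z$. For $0<\kappa<1$ let
$$t(z)=\frac{1+\kappa\tan(\pi(z-1)/4)}{1-\kappa\tan(\pi(z-1)/4)} .$$
This function is Lipschitz and takes values in a compact subset of the open right half-plane. It satisfies $\overline{t(z^*)}=1/t(z)$. Also $t(\sigma)$ is real and tends to $\sqrt\rho$ as $\kappa\to1$.

For $\varepsilon>0$ put $\nu=\varepsilon/(t+1/t)$, which has positive real part. For $a\in\mathbb C$ let $\mathrm{Exp}(a)=(a^k/\sqrt{k!})_{k\ge0}\in\ell_2$, so that $(\mathrm{Exp}(a)|\mathrm{Exp}(b))=e^{a\bar b}$. Define bounded Lipschitz holomorphic functions
$$B_1=e^{-\nu}\,\mathrm{Exp}(\sqrt{2\nu}/t),\qquad B_2=\mathrm{Exp}(0),\qquad B_3=e^{-\nu}\,\mathrm{Exp}(-\sqrt{2\nu}\,t).$$
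The functions $P_{ij}(z)=(B_i(z)|B_j(z^*))$ are
$$P_{ii}=1,\qquad P_{12}=P_{21}=P_{23}=P_{32}=e^{-\nu},\qquad P_{13}=e^{-2\varepsilon/t},\qquad P_{31}=e^{-2\varepsilon t}.$$
All of them have modulus at most $1$.

Let $\gamma$ be the centered Gaussian measure on $\mathbb R$ with variance $2\Lambda$. Put $H=L_2(\gamma;\ell_2)$ and $F_i(z)(s)=e^{(z-1)s}B_i(z)$. Then
$$(F_i(z)|F_j(w^*))=e^{\Lambda(z-w)^2}(B_i(z)|B_j(w^*)).\tag{3.17}$$
In particular $|F_i(z)|=1$ when $\operatorname{Re}z=1$. For $z,w$ on the imaginary axis, (3.17) has modulus at most
$$(1+c|z-w|)\,e^{-\Lambda|z-w|^2}\le1+o(1)\qquad(\Lambda\to\infty),$$
where $c$ does not depend on $\Lambda$.

Let $Y$ be $H$ with the equivalent norm
$$\|h\|_Y=\max\Big\{\eta|h|,\ \sup_{j,\ \operatorname{Re}w=0}|(h|F_j(w^*))|\Big\},$$
where $\eta>0$ is so small that $\eta|F_i|\le1$ on the strip. In $X=[Y,H]_\sigma$, the vectors $x_i=F_i(\sigma)$ have norm at most $1+o(1)$.

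The functionals $x_j^*=(\,\cdot\,|F_j(\sigma^*))$ have norm at most $1$ on $X$. This follows from the three lines theorem applied to $z\mapsto(F(z)|F_j(z^*))$. Also $x_j^*(x_i)=P_{ij}(\sigma)$, and in particular $x_j^*(x_j)=1$. The modulus of smoothness of $X$ is controlled by $\sigma$ alone, so $\|\operatorname{Re}x_j^*-Jx_j\|\to0$. Hence
$$\phi(x_i,x_j)\to2(1-P_{ij}(\sigma))\qquad(\Lambda\to\infty).$$
Letting next $\varepsilon\to0$ and then $\kappa\to1$, we get
$$\frac{\phi(x_1,x_3)}{\phi(x_1,x_2)+\phi(x_2,x_3)}\to1+\frac1\rho,\qquad\frac{\phi(x_3,x_1)}{\phi(x_1,x_3)}\to\rho .$$

Finally, restrict to the real span of $x_1,x_2,x_3$ and add a small Euclidean square to the squared norm. The new space is 2-uniformly convex. It is $\sigma$-Hilbertian, being a subspace of $X\oplus_2\ell_2$. The two ratios change arbitrarily little. ∎

Combining Theorems 3.7, 3.8, 3.10 and 3.11 gives the following.

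**Corollary 3.12.** *Let $\rho=\tan^2(\pi\sigma/4)$. For every 2-uniformly convex $\sigma$-Hilbertian space, all triples satisfying (3.5) with $K=1+1/\rho$ are admissible. For $\beta=1$ these are the triples with*
$$\theta<\frac{\rho}{2+\rho}.$$
*If $\beta=1$ and $20\rho<\theta<1$, the triple is inadmissible for some such space. So the order $\sigma^2$ of this bound, as $\sigma\to0$, is exact.*

## 4. Examples

**Example 4.1 (classical spaces).** Let $1<p<2$ and $\sigma=2(p-1)/p$. Then $L_p=[L_1,L_2]_\sigma$, and the Schatten class satisfies $S_p=[S_1,S_2]_\sigma$. Both are 2-uniformly convex. So Corollary 3.12 applies to them in their usual norms. It also applies to subspaces such as $W^{k,p}$, and to mixed-norm spaces with any number of exponents in $[p,2]$. Table 1 lists the resulting bounds.

**Table 1.** Bounds from Theorem 3.10 and Corollary 3.12, with $\beta=1$.

| $p$ | $\sigma$ | Upper bound for $K$ | Admissible inertia |
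|---|---|---|---|
| $p\to2$ | $\sigma\to1$ | $2$ | $\theta<1/3$ |
| $3/2$ | $2/3$ | $4$ | $\theta<1/7$ |
| $4/3$ | $1/2$ | $4+2\sqrt2$ | $\theta<1/(7+4\sqrt2)$ |

The first row is the Hilbert space bound of [2].

**Example 4.2 (Banach lattices).** A superreflexive Banach lattice can be renormed to be $p$-convex and $p/(p-1)$-concave with constants one, for some $p\in(1,2)$ [14, Sections 1.d and 1.f]. By Pisier's extrapolation theorem [18], it is then $\sigma$-Hilbertian with $\sigma=2(p-1)/p$. So Theorem 3.10 holds after renorming in every superreflexive lattice, including Bourgain's lattice that fails the UMD property [5].

If the lattice is isomorphic to a 2-uniformly convex space, then it is 2-concave. The new norm can then be taken 2-concave with constant one, and hence 2-uniformly convex [14, Section 1.f]. So Corollary 3.12 applies as well.

**Example 4.3 (failure arbitrarily close to Hilbert space).** For $1<p<2$, give $E=\mathbb R^2$ the Day–James norm. It equals $\|x\|_2$ when $x_1x_2\ge0$ and $\|x\|_p$ otherwise. Its square is $C^1$ and strongly convex, so (A1) holds.

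Let $y=(1,0)$ and $d=(0,\tau)$. As $\tau\downarrow0$,
$$\phi(y+d,y)=\tau^2,\qquad\phi(y-td,y)\sim\tfrac2p(t\tau)^p .$$
So (2.1) fails for every $t>0$, and $K(E)=\infty$. By Theorems 3.6 and 3.8, the admissible triples for $E$ are exactly the overdamped ones. In particular, with $\beta=1$ no positive constant inertia is admissible. Yet all the spaces $E^N$ are within distortion $2^{1/p-1/2}$ of Euclidean.

## 5. Conclusion

Under Assumption 3.1, the constant parameters that are admissible for all 2-uniformly convex, uniformly smooth spaces are exactly the overdamped ones. A given space admits more precisely when Alber's functional satisfies the relaxed triangle inequality (1.3). Complex interpolation with a Hilbert space always yields this inequality, with the sharp constant $1/\sin^2(\pi\sigma/4)$, and makes $\phi$ equivalent to a squared Hilbert distance.

When $K(E)$ is finite, we have not determined the exact admissible region. Condition (3.5) is sufficient, and for $\beta=1$ it is optimal only up to an absolute factor.
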